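\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\def\qed{\hfill$\Box$\medskip}
\begin{document}

\begin{center}
{\Large \bf The number of subgroups needed to estimate a marginal logistic model from auxiliary information}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
Subgroup means from an external study can sharpen the estimate of a marginal model, but the usual procedures need the external covariate distribution to be sampled or modelled. We ask how many subgroups, fixed in advance, make this unnecessary. We treat the marginal logistic model with a compact parameter set and a fixed number $d$ of bounded covariates, whose density is unknown but bounded above and below. The external study reports the sizes and mean responses of $K$ subgroups of its $N$ subjects. If the subgroups partition the covariate space, the minimax squared error from the best table is of order $(NK)^{-2/(d+2)}+N^{-1}$, so root-$N$ accuracy takes order $N^{d/2}$ subgroups. If membership may be randomized, order $(\log N/\log\log N)^{\lceil d/2\rceil}$ subgroups suffice. Our main result is that order $(\log N/\log\log N)^{d/2}$ subgroups are necessary, even when they are both randomized and overlapping. The order is thus determined for every even $d$. With slightly more subgroups, the table reproduces to first order the generalized estimating equation estimator based on all the records.

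\vspace{5mm}
\noindent {\it Key words:} Approximate sufficient statistics; Auxiliary information; Covariate shift; Logistic regression; Marginal model; Minimax lower bound.

\section{Introduction}

A marginal model describes the mean of each repeated measurement and leaves the dependence within a subject unspecified. Its parameters are usually estimated by generalized estimating equations (GEE; Liang and Zeger, 1986) or by quadratic inference functions (Qu et al., 2000). The study at hand is often small, while a much larger one is available only through published tables.

Imbens and Lancaster (1994) and Chatterjee et al. (2016) showed how external summaries improve a regression fit. He et al. (2018) did so for the marginal model, using the mean responses over a partition of the covariate space. Their moment conditions average the regression function over the internal subjects in each subgroup. These conditions generally fail if the two populations distribute their covariates differently within a subgroup. He et al. found that the gain depends strongly on the grouping, and they left open the use of auxiliary information that is inconsistent with the sample.

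The usual remedies supply the missing covariate distribution. Kundu et al. (2019) use a reference sample. Huang et al. (2026), who compare several kinds of subgroup summaries, use a density ratio model. Gilotte et al. (2022) use a maximum entropy model. Without such input, grouped covariates generally give only partial identification (Manski and Tamer, 2002). One can instead enrich the summary, for example by histograms (Whitaker et al., 2019). The closest work to ours is that of Huggins et al. (2017), who approximate the logistic log-likelihood by a polynomial and store all moments up to its degree. With $d$ covariates and $N$ subjects, an approximation error below $N^{-1/2}$ then costs order $(\log N)^d$ statistics. We know of no matching lower bound for summaries of this kind.

In this paper we ask how large a prespecified table must be if it is to replace the external records. We take the logit link, a common regression parameter in a compact set, and bounded covariates whose density is bounded above and below. Put $\ell_N=\log N/\log\log N$. Partitions of the covariate space need order $N^{d/2}$ subgroups for root-$N$ accuracy, whatever their shape. A randomized partition needs only order $\ell_N^{\lceil d/2\rceil}$, about the square root of the number of moments above. No list of subgroups can do with fewer than order $\ell_N^{d/2}$.

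The construction uses the bridge identity of Meng and Wong (1996), with a bridge that assigns half of the covariates to the cases and half to the controls. It codes a number by one random sign, as is common in local privacy (Duchi et al., 2018). The lower bound rests on two lemmas. The first says that a small function space is far from its own product with a suitable exponential, apart from functions concentrated on a small set. Its proof is a quantitative form of elimination by dimension counting, an idea used for differential operators by Zeilberger (1990). The second says that exact integer counts reveal little beyond a comparable number of linear statistics. It is similar in spirit to the reduction to linear sketches of Hosseini et al. (2019).

Section 2 gives the model, the estimator and the theorems. Section 3 illustrates them, and Section 4 discusses their limits. The conditions and all proofs are in the Appendix.

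\section{Main Results}

\subsection{Marginal Model and Auxiliary Information}

A subject has responses $Y=(Y_1,\ldots,Y_q)^T\in\{0,1\}^q$ and covariates $X=(X_1,\ldots,X_q)$, with $X_j\in\cX=[-1,1]^d$. The model is
\begin{equation}\label{model}
\E(Y_j\mid X)=\mu_\theta(X_j),\qquad
\mu_\theta(x)=\frac{e^{\alpha+\beta^Tx}}{1+e^{\alpha+\beta^Tx}},
\end{equation}
where $\theta=(\alpha,\beta)$ lies in a closed ball $\Theta$. We observe the records of $n\ge0$ internal subjects. An independent external study has $N$ subjects, with the same $\theta$ and its own unknown covariate distribution.

Attach to each external subject an independent uniform random number $U$. A {\it design} is a list of at most $K$ measurable subgroups $\Omega_k\subset\cX^q\times[0,1]$. It may depend on $n$, $N$ and $\Theta$, but not on the data. The auxiliary information is the table that gives, for each $k$, the number of external subjects with $(X,U)\in\Omega_k$ and their mean response vector. In general the subgroups may overlap. We call the design a {\it covariate partition} if they partition $\cX^q$ and do not involve $U$. This is the format of He et al. (2018), with the subgroup sizes added.

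Define
\[
R(n,N,K)=\inf_{\rm designs}\ \inf_{\widehat\theta}\ \sup\ \E|\widehat\theta-\theta|^2 ,
\]
where $\widehat\theta$ is any function of the internal records and the table. The supremum is over $\theta\in\Theta$ and all pairs of populations that satisfy Conditions C1--C2 in the Appendix. These conditions require (\ref{model}) and fixed upper and lower bounds on the density of each $X_j$. Let $R_{\rm part}(n,N,K)$ be the same quantity with the first infimum restricted to covariate partitions.

\subsection{Estimator with Randomized Subgroups}

Split the coordinates $\{1,\ldots,d\}$ into sets $S$ and $T$ of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. Write a point of a cube with centre $x^\circ$ as $x=x^\circ+hu$, where $u\in[-1,1]^d$. Then
\begin{equation}\label{bridge}
\mu_\theta(x)\{1-\mu_\theta(x^\circ)\}e^{-h\beta_S^Tu_S}
=\{1-\mu_\theta(x)\}\mu_\theta(x^\circ)e^{h\beta_T^Tu_T}.
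\end{equation}
Hence an unbiased equation needs only moments of $u_S$ among cases and moments of $u_T$ among controls.

Fix a degree $k\ge1$. Let $\cN_S$ be the set of multi-indices $\nu$ supported in $S$ with $1\le|\nu|\le k$, and define $\cN_T$ likewise. Using $U$, the subject draws $\nu\in\cN_S\cup\cN_T$ with probability $\pi_\nu\propto2^{-|\nu|}$, and then a sign $\varsigma=\pm1$ with mean $u^\nu$. Put
\begin{equation}\label{weights}
w_1=1+\varsigma I(\nu\in\cN_S)\frac{(-h\beta)^\nu}{\nu!\,\pi_\nu},\qquad
w_0=1+\varsigma I(\nu\in\cN_T)\frac{(h\beta)^\nu}{\nu!\,\pi_\nu}.
\end{equation}
Since $\pi_\nu\ge2^{-d-|\nu|}$, both $w_y-1$ and $\partial w_y/\partial\beta$ are $O(h)$ for small $h$, uniformly in $k$. Given $x$, the means of $w_1$ and $w_0$ are the Taylor polynomials of degree $k$ of the two exponentials in (\ref{bridge}). Their errors are at most $(Ch/k)^k$, for a constant $C$.

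To use all visits, tile $\cX^q$ by cubes of side $2h$. Each subject picks a visit $J$ uniformly at random and draws $(\nu,\varsigma)$ from $X_J$. Its subgroup is given by the centre $X^\circ$ of its cube together with $(J,\nu,\varsigma)$. These subgroups are disjoint, and there are $O(h^{-dq}k^{\lceil d/2\rceil})$ of them. Let $w_{yj}=1+qI(J=j)(w_y-1)$, and let $r(\theta)$ have components
\[
r_j(\theta)=Y_j\{1-\mu_\theta(X_j^\circ)\}w_{1j}-(1-Y_j)\mu_\theta(X_j^\circ)w_{0j}.
\]

Write $\boldsymbol\mu(X,\theta)$ for the mean vector and $\dot{\boldsymbol\mu}$ for its derivative in $\theta$. Let $W(X,\theta)$ be an inverse working covariance matrix, and put $A=\dot{\boldsymbol\mu}^TW$. The estimator $\widehat\theta_{\rm tab}$ solves
\begin{equation}\label{ee}
\sum_{\rm internal}A(X_i,\theta)\{Y_i-\boldsymbol\mu(X_i,\theta)\}
+\sum_{\rm external}A(X_i^\circ,\theta)\,r_i(\theta)=0,
\end{equation}
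where $i$ indexes subjects. Each external term is affine in $Y_i$, with coefficients determined by the subgroup. The second sum is therefore a function of the table.

\subsection{Large Sample Properties}

The positive constants $c,C,K_0,N_0$ below depend only on $d$, $q$, $\Theta$ and the density bound. We set $1/0=\infty$.

\begin{theorem}\label{thm1}
Under Conditions C1--C2, for $K\ge K_0$, $N\ge N_0$ and $n\ge0$, the risk $R_{\rm part}(n,N,K)$ lies between $c$ and $C$ times
\[
\min\left\{n^{-1},\ (NK)^{-2/(d+2)}+N^{-1}\right\}.
\]
\end{theorem}

The next theorem is the main result. For $s>0$ put
\[
\Phi_N(s)=N^{-1}\left(1+s^{-1}N^{1/s}\right)^d .
\]

\begin{theorem}\label{thm2}
Under Conditions C1--C2, for $K\ge K_0$, $N\ge N_0$ and $n\ge0$,
\[
c\min\left\{n^{-1},\Phi_N\big(CK^{2/d}\big)\right\}\le R(n,N,K)\le
C\min\left\{n^{-1},\Phi_N\big(cK^{1/\lceil d/2\rceil}\big)\right\}.
\]
The upper bound is achieved by disjoint randomized subgroups. In particular, let $N\to\infty$ with $n=o(N)$. Then $R(n,N,K)=O(1/N)$ holds if $K\ge C\ell_N^{\lceil d/2\rceil}$, and it holds only if $K\ge c\,\ell_N^{d/2}$ for all large $N$.
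\end{theorem}

The proof also gives three complements.
\begin{enumerate}
\item[(a)] Without randomization, $C\ell_N^{\lceil d/2\rceil}\log N$ overlapping subgroups give risk $O(1/N)$.
\item[(b)] The lower bound remains true if the table is replaced by the averages of any $K$ prespecified functions of $(X,Y)$ with values in $[-1,1]$, each reported with an adversarial error of at most $N^{-2/3}$. It thus covers moments and other bounded additive summaries at this precision.
\item[(c)] If $n\le N^{4/5}$, the lower bound remains true when the two populations are known to be identical.
\end{enumerate}
Some limit on precision is needed in (b), because the digits of one exact real average can encode any number of counts.

Finally, any unbounded multiple of the sufficient number of subgroups recovers the constant as well as the rate. Let $B_1$ and $B_2$ be the internal and external means of $\dot{\boldsymbol\mu}^TW\dot{\boldsymbol\mu}$ at the true value $\theta_0$.

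\begin{theorem}\label{thm3}
Assume Conditions C1 and C3; no covariate density is needed. Let $N\to\infty$ and $K/\ell_N^{\lceil d/2\rceil}\to\infty$. Use the design of Section 2.2 with $k=\lceil\ell_N\rceil$, and let $h\to0$ so slowly that there are at most $K$ subgroups. With probability tending to one, (\ref{ee}) and the GEE based on all $n+N$ records have unique roots $\widehat\theta_{\rm tab}$ and $\widehat\theta_{\rm all}$ in a fixed neighbourhood of $\theta_0$, and
\[
\widehat\theta_{\rm tab}-\widehat\theta_{\rm all}=o_p\{(n+N)^{-1/2}\}.
\]
If the working covariance is correct in both populations, then $(nB_1+NB_2)^{1/2}(\widehat\theta_{\rm tab}-\theta_0)$ is asymptotically standard normal.
\end{theorem}

\section{Illustration}

Suppose first that $K\ge K_0$ is fixed, as in He et al. (2018). By Theorem \ref{thm1}, the best covariate partition improves the worst-case rate of the internal study only if $N/n^{(d+2)/2}\to\infty$. A larger fixed $K$ does not change this exponent. For general designs and even $d$, Theorem \ref{thm2} shows that the table alone has risk between constant multiples of
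\[
N^{-1+cK^{-2/d}}\quad\mbox{and}\quad N^{-1+CK^{-2/d}} .
\]
Here additional subgroups improve the exponent itself.

The saving from (\ref{bridge}) is visible at small degrees. The following are exact counts of the nonconstant monomials used at degree $k=6$.
\begin{center}
\begin{tabular}{lrrrr}
\hline
Number of covariates $d$ & 2 & 4 & 6 & 10\\
\hline
All monomials & 27 & 209 & 923 & 8007\\
Monomials in $\cN_S\cup\cN_T$ & 12 & 54 & 166 & 922\\
\hline
\end{tabular}
\end{center}
Theorem \ref{thm2} shows that no further splitting, and no other choice of subgroups, can bring the exponent below $d/2$.

\section{Discussion}

In the setting studied here, a difference in covariate distributions need not prevent the use of subgroup information. A table of polylogarithmic size, chosen before any data are seen, can stand in for the external records. Partitions of the covariate space need polynomially many subgroups to reach even the same rate.

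For odd $d$, our bounds on the number of subgroups differ by a factor $\ell_N^{1/2}$, and we have not closed this gap. For overlapping subgroups without randomization there is a further factor $\log N$. The lower bounds are worst-case statements, proved with identical visits. They concern a fixed list of subgroups, and do not cover lists that are drawn at random or adapted to the data. We have not tracked the dependence of the constants on $d$ or studied finite-sample performance. Other links, and populations with different regression parameters, are not treated.

\vspace{10mm}
\noindent {\Large \bf Appendix}

\medskip\noindent
Let $\lambda$ be the uniform probability measure on $\cX$. Norms of functions on $\cX$ refer to $\lambda$. The conditions are as follows.
\begin{enumerate}
\item[C1.] The integers $d,q\ge1$ are fixed, and $\Theta\subset\R^{d+1}$ is a closed ball of positive radius. The two samples are independent, and each is independent and identically distributed on $\cX^q\times\{0,1\}^q$. Both populations satisfy (\ref{model}) with the same $\theta\in\Theta$.
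\item[C2.] In both populations, each $X_j$ has a $\lambda$-density between $1/\Gamma$ and $\Gamma$, for a fixed $\Gamma>1$. The dependence between visits is unrestricted.
\item[C3.] The populations are fixed, $\theta_0$ is interior to $\Theta$, and $B_1$ and $B_2$ are positive definite. The matrix $W$ and its derivative in $\theta$ are continuous on $\cX^q\times\Theta$.
\end{enumerate}
Let $(\alpha^\circ,\beta^\circ)$ be the centre of $\Theta$, and let $\cB\subset\R^d$ be the ball about $\beta^\circ$ with half the radius of $\Theta$. Unnumbered constants may change from line to line. Lemmas \ref{regular}--\ref{lattice} serve the lower bound in Theorem \ref{thm2}, and Lemma \ref{upper} serves the upper bounds.

\begin{lemma}\label{regular}
Let $g\ne0$ be a real polynomial on $\R^d$ of degree at most $r$, where $r\ge1$, and let $0<\tau<1$. The following holds for all $\beta\in\cB$ outside a set of relative volume $\tau$. On the complex polydisc $|z-\beta|_\infty\le c\tau r^{-d-3}$, $g$ has no zero, and $\|P/g\|\le C$ for every Hilbert-space-valued polynomial $P$ of degree at most $r$ with $\|P\|\le|g|$ on $\R^d$.
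\end{lemma}

\noindent{\em Proof}. Let $f\ne0$ be a polynomial of degree at most $r$. On almost every line parallel to the $i$th axis, $\partial_if/f$ is a sum of at most $r$ terms $(z_i-\zeta)^{-1}$. Hence $|\partial_if|>L|f|$ on a set of length at most $2r^2/L$ in that line. Apply this to every $i$, and to $g$ and all its nonzero partial derivatives, with $L=Cr^{d+2}/\tau$. Outside a set of relative volume $\tau$ we get $g(\beta)\ne0$ and $|\partial^\nu g(\beta)|\le L^{|\nu|}|g(\beta)|$ for all $\nu$.

By Taylor's formula, $|g(z)/g(\beta)-1|\le1/2$ for complex $z$ with $|z-\beta|_\infty\le c/L$. In particular $\|P\|\le2|g(\beta)|$ on the real cube of that radius. Bernstein's growth inequality says that a polynomial of degree $r$ bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|z\pm\sqrt{z^2-1}|^r$ at $z$. For $|z|\le1/r$ this is at most an absolute constant. Apply it in each variable to the scalar products of $P$ with unit vectors. This gives $\|P\|\le C|g(\beta)|$ on the polydisc of radius $c/(Lr)$. \qed

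\begin{lemma}\label{key}
There are constants $C_0\ge1$ and $m_0$ with the following property. Let $V$ be a space of bounded functions on $\cX$ of dimension $J\ge1$. Let $k$ and $m$ be integers with
\[
\binom{k+d}{d}>4J^2,\qquad m\ge\max(m_0,k^2).
\]
Then there are $\beta\in\cB$ and $E\subset\cX$ with $\lambda(E)\le1/m$ such that
\begin{equation}\label{L1}
\|bI_{E^c}\|_1\le m^{C_0k}\,\|be^{\beta^Tx}-a\|_1+m^{-1}\|b\|_1
\qquad\mbox{for all }a,b\in V.
\end{equation}
\end{lemma}

\noindent{\em Proof}. Put $n_k=\binom{k+d}{d}$, so that $J\le n_k\le m^d$. Steps 1--4 prove an $L^2$ version for any $J$-dimensional $V\subset L^2(\lambda)$, and Step 5 deduces (\ref{L1}). We use two numbers $L=m^{C_2}$ and $\varepsilon=m^{-C_4k}$. The constants $C_1,C_2,C_3,C_4,m_0$ are chosen in this order.

{\it Step 1: approximate solutions that are rational in the parameter.} Let $v_1,\ldots,v_J$ be an orthonormal basis of $V$, and let $e_m$ be the Taylor polynomial of degree $m$ of the exponential. For $z\in\R^d$ define $M(z):\R^{2J}\to L^2(\lambda)$ by
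\[
M(z)\xi=e_m(z^Tx)\sum_{i\le J}\xi_iv_i(x)-\sum_{i\le J}\xi_{J+i}v_i(x).
\]
Put $G=M^*M$ and $H=\varepsilon^2(G+\varepsilon^2I)^{-1}$. For real $z$, the singular value decomposition of $M$ gives
\begin{equation}\label{svd}
\|H\|\le1,\qquad \|MH\|\le\varepsilon,\qquad |(I-H)\xi|\le\varepsilon^{-1}\|M\xi\|_2 .
\end{equation}
Both $H$ and $MH$ are rational in $z$, with denominator $g_0=\det(G+\varepsilon^2I)$ and degrees at most $5Jm$. For $j\le2J$ put
\[
b_j(x,z)=\sum_{i\le J}H_{ij}(z)v_i(x),\qquad
a_j(x,z)=\sum_{i\le J}H_{J+i,j}(z)v_i(x),
\]
and $r_j=b_je^{z^Tx}-a_j$. For every $x$, the functions $b_j(x,\cdot)$ and $a_j(x,\cdot)$ lie in the space $\mathcal U_j$ spanned by $H_{1j},\ldots,H_{2J,j}$.

{\it Step 2: choice of $\beta$.} Let $D=L^{-1}\partial/\partial z$, and call $(D^\nu f)_{|\nu|\le k}\in\R^{n_k}$ the jet of $f$. The jets of $H_{1j},\ldots,H_{2J,j}$, multiplied by $g_0^{k+1}$, are polynomial vectors. Choose among them a maximal set that is independent over the rational functions, and let these be the columns of $F_j$. Put
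\[
g_j=\det(F_j^TF_j),\qquad \Pi_j=F_j(F_j^TF_j)^{-1}F_j^T .
\]
At real points with $g_j\ne0$, $\Pi_j$ is an orthogonal projection of rank at most $2J$. As an identity of rational functions, $I-\Pi_j$ annihilates the jet of every member of $\mathcal U_j$.

All the degrees involved are at most $m^C$, whatever $L$ and $\varepsilon$ are. Apply Lemma \ref{regular} to $g_0,\ldots,g_{2J}$ with $\tau=1/(4J+4)$. We obtain $\beta\in\cB$ and a polydisc about $\beta$ of radius $\varrho=m^{-C_1}$, with $C_1$ independent of $L$ and $\varepsilon$. On this polydisc, $H$, $MH/\varepsilon$ and all $\Pi_j$ are analytic and bounded by $C$. There also $|e^{z^Tx}-e_m(z^Tx)|\le e^{-m}\le\varepsilon$, because $k\le\sqrt m$ and $m\ge m_0$. Thus $\|r_j(\cdot,z)\|_2\le C\varepsilon$ on the polydisc. If $L\varrho\ge2k$, Cauchy's estimates give
\begin{equation}\label{cauchy}
\|D^\kappa\Pi_j(\beta)\|\le C\kappa!\,(L\varrho)^{-|\kappa|},\qquad
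\|D^\kappa r_j(\cdot,\beta)\|_2\le C\varepsilon\qquad(|\kappa|\le2k).
\end{equation}

{\it Step 3: elimination.} Fix $j$ and drop it from the notation. Put $Q=I-\Pi$. For fixed $x$, let $Z=D+x/L$. The components of $Z$ and $D$ commute, and $Z^\omega(e^{-z^Tx}f)=e^{-z^Tx}D^\omega f$. Define two $n_k\times n_k$ matrices, indexed by $|\omega|,|\nu|\le k$:
\[
\mathsf A_{\omega\nu}=Z^\omega D^\nu b\,\big|_{z=\beta},\qquad
\widetilde{\mathsf A}_{\omega\nu}=Z^\omega D^\nu(e^{-z^Tx}a)\,\big|_{z=\beta}.
\]
Their difference has entries $e^{-\beta^Tx}D^\omega(D-x/L)^\nu r(x,\beta)$. By (\ref{cauchy}), its Frobenius norm $\delta(x)$ satisfies $\|\delta\|_2\le Cn_k2^k\varepsilon$.

Near $z=\beta$ we have, for every $\gamma$,
\[
\sum_\nu Q_{\gamma\nu}(z)D^\nu b=0,\qquad
\sum_\omega Q_{\gamma\omega}(z)Z^\omega(e^{-z^Tx}a)=0.
\]
Apply the powers of $Z$ to the first identity and the powers of $D$ to the second, and use the Leibniz rule. With $Q$ and $\Pi$ now evaluated at $\beta$, the result is
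\begin{equation}\label{two}
\mathsf AQ+\cE(\mathsf A)=0,\qquad
\widetilde{\mathsf A}^TQ+\cE(\widetilde{\mathsf A}^T)=0,
\end{equation}
where
\[
\cE(\mathsf A)_{\omega\gamma}=\sum_{0\ne\kappa\le\omega}\binom{\omega}{\kappa}
\sum_\nu (D^\kappa Q_{\gamma\nu})(\beta)\,\mathsf A_{\omega-\kappa,\nu}.
\]
The linear map $\cE$ does not depend on $x$. Since $\binom\omega\kappa\kappa!\le k^{|\kappa|}$, (\ref{cauchy}) bounds each of its coefficients by $Ck/(L\varrho)$. Its operator norm, for the Frobenius norm, is therefore at most $Cn_k^2k/(L\varrho)$. Choose $C_2$ so that this is at most $1/4$ and $L\varrho\ge2k$.

Insert (\ref{two}) in the identity $\mathsf A=\Pi\mathsf A\Pi+\Pi\mathsf AQ+Q\mathsf A$. This gives
\[
\mathsf A+\Pi\cE(\mathsf A)+\cE(\mathsf A^T)^T=\Pi\mathsf A\Pi+O\{\delta(x)\}.
\]
The linear map of $\mathsf A$ on the left does not depend on $x$, and it has an inverse of norm at most $2$. The matrices of the form $\Pi\mathsf B\Pi$ make up a space of dimension at most $4J^2$. Hence $\mathsf A$ lies within $C\delta(x)$ of a space $\mathcal L$ of dimension at most $4J^2$, the same for all $x$.

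Consider the linear map $\mathcal P$ into $\R^{n_k}$ given by
\[
(\mathcal P\mathsf A)_\gamma=\sum_{\omega\le\gamma}\binom\gamma\omega(-1)^{|\gamma-\omega|}\mathsf A_{\omega,\gamma-\omega},\qquad|\gamma|\le k.
\]
Its norm is at most $2^kn_k$. Since $Z-D=x/L$, our matrix satisfies $(\mathcal P\mathsf A)_\gamma=(x/L)^\gamma b(x,\beta)$. Because $n_k>4J^2$, some unit vector $(p_\gamma)$ is orthogonal to $\mathcal P\mathcal L$. With $p(x)=\sum_\gamma p_\gamma(x/L)^\gamma$, we conclude that
\begin{equation}\label{pb}
\|p\,b(\cdot,\beta)\|_2\le C4^kn_k^2\,\varepsilon .
\end{equation}

{\it Step 4: the $L^2$ inequality.} Markov's inequality for derivatives of polynomials gives $\sup_\cX|p|\ge n_k^{-1/2}(Lk^2)^{-k}$. We use the Remez inequality of Brudnyi and Ganzburg (1973): if $p$ has degree at most $k$ and $\lambda(F)\ge\tau$, then $\sup_\cX|p|\le(4d/\tau)^k\sup_F|p|$. It shows that $|p|\ge m^{-Ck}$ outside a set of measure at most $1/(2Jm)$. Let $E$ be the union of these sets over $j\le2J$. By (\ref{pb}),
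\[
\sum_{j\le2J}\|b_j(\cdot,\beta)I_{E^c}\|_2\le m^{C_3k}\varepsilon ,
\]
where $C_3$ does not depend on $\varepsilon$.

Now take any $b,a\in V$, and let $\xi\in\R^{2J}$ list their coordinates in this order. Split $\xi=H\xi+(I-H)\xi$ at $z=\beta$. By (\ref{svd}),
\[
\|bI_{E^c}\|_2\le m^{C_3k}\varepsilon|\xi|
+\varepsilon^{-1}\big(\|be^{\beta^Tx}-a\|_2+e^{-m}|\xi|\big).
\]
Choose $C_4=C_3+d+3$, and then $m_0$ large. We obtain
\begin{equation}\label{L2}
\|bI_{E^c}\|_2\le\varepsilon^{-1}\|be^{\beta^Tx}-a\|_2+m^{-d-2}(\|a\|_2+\|b\|_2).
\end{equation}

{\it Step 5: change of density.} Take an Auerbach basis $f_1,\ldots,f_J$ of $V$ in $L^1(\lambda)$, that is, unit vectors whose coordinate functionals have norm one. Put $w=1+\sum_i|f_i|$. Then $\|w\|_1\le2J$, and every $f\in V$ satisfies $|f|\le\|f\|_1w$ and $\|f/\sqrt w\|_2\le\|f\|_1$. Take $\beta$ and $E$ from (\ref{L2}) for the space $V/\sqrt w$, and put $\Lambda=\varepsilon^{-2}m^{2d+4}$.

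Let $\|b\|_1=1$ and $\Delta=be^{\beta^Tx}-a$. If $\|\Delta\|_1\ge1/\Lambda$, then $\|bI_{E^c}\|_1\le\Lambda\|\Delta\|_1$. Otherwise $\|a\|_1\le C$, so $|\Delta|\le Cw$ and $\|\Delta/\sqrt w\|_2\le C\Lambda^{-1/2}$. The Cauchy--Schwarz inequality and (\ref{L2}) then give $\|bI_{E^c}\|_1\le CJ^{1/2}m^{-d-2}\le1/m$. This proves (\ref{L1}) with $C_0=2C_4+2d+4$. \qed

\begin{lemma}\label{lattice}
Let $P_0$ be a probability measure, $v$ a measurable map into $\{0,1\}^J$, and $0<\kappa\le1$. For every $N\ge N_0(\kappa)$ there is a space $\cW$ of bounded functions, of dimension at most $8J$, with the following property. Let $P,P'\ge\kappa P_0$ be probability measures with $P'-P=sP_0$, where $|s|\le\eta$ and $s$ is orthogonal to $\cW$ in $L^2(P_0)$. Then the laws of $\sum_{i\le N}v(\zeta_i)$, for independent draws $\zeta_i$ from $P$ and from $P'$, are within
\[
C_\kappa\,\eta J^2N^{2/5}\log N
\]
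in total variation.
\end{lemma}

\noindent{\em Proof}. Let $N_1=\lfloor\kappa N/5\rfloor$, and let $\rho$ be the mass function on $\mathbb Z^J$ of the sum of $v$ over $N_1$ draws from $P_0$. Replace $P$ by $P'$ one draw at a time. Each of the other $N-1$ draws comes from $P_0$ with probability $\kappa$, and at least $2N_1$ of them do so except with probability $e^{-cN}$. Convolution with a probability measure does not increase the $\ell^1$ norm, and $\int s\,dP_0=0$. It therefore suffices to prove
\begin{equation}\label{goal}
\Big\|\int s(\zeta)(\tau_\zeta-1)(\rho*\rho)\,dP_0(\zeta)\Big\|_1\le C\eta J^2N^{-3/5}\log N .
\end{equation}
Here $\tau_\zeta$ is translation by $u(\zeta)=v(\zeta)-v(\zeta_0)$, for a point $\zeta_0$ that we now choose.

A sum over $N_1+1$ draws from $P_0$ has entropy at most $J\log(N_1+2)$. By independence and symmetry, its mutual information with one draw is at most this entropy divided by $N_1+1$. Put $f=\sqrt\rho$. Kullback--Leibler divergence dominates squared Hellinger distance, so the triangle inequality yields a point $\zeta_0$ with
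\[
\int\|\tau_\zeta f-f\|_2^2\,dP_0\le\epsilon:=CJN^{-1}\log N .
\]

For $\xi\in(\R/\mathbb Z)^J$ let $\psi_\xi(\zeta)=e^{2\pi i\xi^Tu(\zeta)}-1$. Put $r=N^{-2/5}$ and $\cG=\{\xi:\|\psi_\xi\|_{L^2(P_0)}\le r\}$. The set $\cG$ is symmetric, so the function $f_1$ with Fourier transform $\widehat fI_\cG$ is real. By Plancherel's identity, $\|f-f_1\|_2^2\le\epsilon/r^2$. Hence $\|\rho-f_1^2\|_1\le2\sqrt\epsilon/r$.

Write $\rho*\rho=(\rho-f_1^2)*\rho+f_1^2*\rho$. Since $\int\|\tau_\zeta\rho-\rho\|_1\,dP_0\le2\sqrt\epsilon$, the first term contributes at most $4\eta\epsilon/r$ to (\ref{goal}). For the second, put $g_\zeta=\tau_\zeta f_1-f_1$, so that $(\tau_\zeta-1)f_1^2=2f_1g_\zeta+g_\zeta^2$. By the Cauchy--Schwarz inequality and Plancherel's identity, it contributes at most
\begin{equation}\label{second}
2\sup_{\xi\in\cG}\Big|\int s\psi_\xi\,dP_0\Big|+\eta\epsilon .
\end{equation}
Let $w_\xi\in[-1/2,1/2)$ equal $\xi^Tu$ modulo one. For $\xi\in\cG$ we have $\|w_\xi\|_2\le r/4$ and $\|\psi_\xi-2\pi iw_\xi\|_1\le Cr^2$, where the norms now refer to $P_0$.

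Choose $\xi_1,\xi_2,\ldots\in\cG$ successively, for as long as possible, so that each $w_{\xi_i}$ is at $L^1$ distance more than $\delta=65J^2r^{3/2}$ from the span of its predecessors. Suppose that $8J$ choices can be made, and put $L=\lceil r^{-1/4}\rceil$. By the pigeonhole principle there are integers $|t_i|\le L$, not all zero, such that every coordinate of $\sum t_i\xi_i$ is within $L^{-8}$ of an integer. Then $w=\sum t_iw_{\xi_i}$ is everywhere within $Jr^2$ of an integer. The integer nearest to $w$ has absolute value at most $4w^2$, and $\|w\|_2\le4Jr^{3/4}$. Thus
\[
\|w\|_1\le Jr^2+64J^2r^{3/2}\le\delta .
\]
But the last nonzero $t_i$ forces $\|w\|_1>\delta$. So the selection stops earlier.

Let $\cW$ be the span of the selected functions. Every $w_\xi$ with $\xi\in\cG$ is within $\delta$ of $\cW$, so (\ref{second}) is at most $C\eta(\delta+r^2+\epsilon)$. This proves (\ref{goal}). \qed

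For the upper bounds, fix affinely independent interior points $x^\circ_0,\ldots,x^\circ_d$ of $\cX$ and a sufficiently small constant $h_0$. Only the first visit is used.

\begin{lemma}\label{upper}
Assume C1--C2. For $g=0,\ldots,d$, let $F_g\subset x_g^\circ+[-h_0,h_0]^d$ have $\lambda(F_g)=v>0$. For $x\in F_g$, let $w_0,w_1$ be functions of $(x,U,\beta)$ with $|w_y-1|+|\partial w_y/\partial\beta|\le Ch_0$. Suppose that, given $x$, the means of $w_1$ and $w_0$ are within $\delta$ of
\[
\exp\{-\beta_S^T(x-x_g^\circ)_S\}\quad\mbox{and}\quad\exp\{\beta_T^T(x-x_g^\circ)_T\},
\]
respectively. Then some estimator based on the sums
\[
T_{gy}(\beta)=\sum_{i\le N}I(X_{i1}\in F_g,\,Y_{i1}=y)\,w_y(X_{i1},U_i,\beta)
\]
has mean squared error at most $C\{(Nv)^{-1}+\delta^2\}$.
\end{lemma}

\noindent{\em Proof}. If one of the sums is empty, report the centre of $\Theta$. Otherwise define a map on $\Theta$ as follows. Given $(\alpha,\beta)$, solve the $d+1$ linear equations
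\[
\alpha'+\beta'^Tx_g^\circ=\log\{T_{g1}(\beta)/T_{g0}(\beta)\},
\]
and project $(\alpha',\beta')$ on $\Theta$. This map has Lipschitz constant at most $Ch_0\le1/2$. Let $\widehat\theta$ be its fixed point. At the true parameter,
\[
|\widehat\theta-\theta|\le C\max_g\big|\log\{T_{g1}(\beta)/T_{g0}(\beta)\}-\alpha-\beta^Tx_g^\circ\big|.
\]
Each $T_{gy}(\beta)$ has mean of order $Nv$ and variance $O(Nv)$. By (\ref{bridge}), $\log(\E T_{g1}/\E T_{g0})=\alpha+\beta^Tx_g^\circ+O(\delta)$. Since $\Theta$ is bounded, in all cases
\[
|\widehat\theta-\theta|\le C\Big(\delta+\max_{g,y}|T_{gy}/\E T_{gy}-1|\Big).
\]
Square this and take expectations. \qed

Applied to the internal records with the exact exponentials as weights, Lemma \ref{upper} gives risk $C/n$. For the upper bounds it therefore suffices to consider the table alone.

For the lower bounds we take $X_1=\cdots=X_q$ and $Y_1=\cdots=Y_q$, which reduces the problem to $q=1$. We compare $\theta=(\alpha^\circ,\beta)$, for some $\beta\in\cB$, with $\theta'$ obtained by adding a small $t>0$ to any one coordinate. The internal covariates are uniform under both. If $t\le cn^{-1/2}$, the laws of the internal sample are within $1/4$ in total variation. By Le Cam's two-point bound, the risk is at least $ct^2$ once the laws of the table are within $1/2$. In particular, uniform external covariates give the lower bound $c\min(n^{-1},N^{-1})$ for every design.

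\medskip
\noindent{\em Proof of Theorem \ref{thm1}}. For the upper bound, let each $F_g$ consist of $\lfloor(K-1)/(d+1)\rfloor$ disjoint cubes of side
\[
a=c\min\{(NK)^{-1/(d+2)},K^{-1/d}\}.
\]
The subgroups are these cubes and the complement of their union. As weights, use the exact exponentials evaluated at the centre of the subject's small cube. Lemma \ref{upper} gives risk $C\{(NKa^d)^{-1}+a^2\}$, as required.

For the lower bound, fix a covariate partition and discard its null cells. Let $X,X'$ be independent and uniform on $\Omega_k$, and define the norm $\|\beta\|_{(k)}=\E|\beta^T(X-X')|$. We claim that
\begin{equation}\label{santalo}
{\rm vol}\{\beta:\|\beta\|_{(k)}\le w\}\le Cw^d/\lambda(\Omega_k).
\end{equation}
This is a crude inequality of Blaschke--Santal\'o type; see Lutwak and Zhang (1997) for sharp ones. By John's theorem there is a matrix $M$ with $|M\beta|\le\|\beta\|_{(k)}\le\sqrt d\,|M\beta|$. The vector $M^{-T}(X-X')$ has mean length at most $d^{3/2}$ and density at most $C|\det M|/\lambda(\Omega_k)$. Half of its mass lies in a ball of radius $2d^{3/2}$. Hence $|\det M|\ge c\lambda(\Omega_k)$, and (\ref{santalo}) follows.

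Call a cell thin if $\|\beta\|_{(k)}\le w$. By (\ref{santalo}) and averaging over $\cB$, there is a $\beta\in\cB$ for which the thin cells have total measure at most $CKw^d$. Under $\theta'$ let the external covariates be uniform. Under $\theta$ let their density be $1$ on the thin cells and $1+z_ks_k$ on each other cell. Here $s_k$ is ${\rm sign}(\mu_\theta-\bar\mu_k)$ minus its cell average, and $\bar\mu_k$ is the cell average of $\mu_\theta$.

On a cell that is not thin, the average of $s_k\mu_\theta$ equals that of $|\mu_\theta-\bar\mu_k|$, which is at least $c\|\beta\|_{(k)}\ge cw$. So we can choose $|z_k|\le Ct/w$ to give the cell the same probability and the same mean response under both models. If $w$ is a large constant multiple of $t$, C2 holds.

The two laws of the pair (cell, $Y$) now differ only on the thin cells, where their ratio is $1+O(t)$. Their squared Hellinger distance is at most $CKt^{d+2}$. We may therefore take $t=c\min\{n^{-1/2},(NK)^{-1/(d+2)}\}$. Together with the bound $c\min(n^{-1},N^{-1})$, this proves the theorem. \qed

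\noindent{\em Proof of Theorem \ref{thm2}}. {\it Upper bound.} Let $F_g=x_g^\circ+[-h,h]^d$ with $h\le h_0$. Use the weights (\ref{weights}), the subgroups labelled by $(g,\nu,\varsigma)$, and one subgroup for all remaining subjects. There are at most $K$ subgroups for some degree $k\ge cK^{1/\lceil d/2\rceil}$. Lemma \ref{upper} applies with $v=h^d$ and $\delta=(Ch/k)^k$. The choice $h=\min\{h_0,kN^{-1/(2k)}/C\}$ gives $\delta^2\le1/N$ and risk at most $C\Phi_N(k)$. The function $\Phi_N$ is decreasing, so the bound follows.

{\it Lower bound.} Fix a design. Let $P_0$ be the law of $(X,U,Y)$ under which the three components are independent and uniform. The table is a function of the sum of the $2K$ indicators $I_{\Omega_l}$ and $YI_{\Omega_l}$, $l\le K$. Let $\cW$ be the space given by Lemma \ref{lattice} for these indicators, with a small $\kappa$ that depends only on $\Theta$ and $d$. Let $V$ be spanned by $1$ and by the functions
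\[
x\mapsto\int_0^1w(x,u,y)\,du,\qquad w\in\cW,\quad y=0,1.
\]
Then $\dim V\le32K+1$. Let $k$ be the least integer with $\binom{k+d}{d}>4(32K+1)^2$. It is of order $K^{2/d}$. Put
\[
c_1=1/(40C_0),\qquad m=\lfloor N^{c_1/k}\rfloor,\qquad \Lambda=m^{C_0k}\le N^{1/40}.
\]
For $s\ge(d+2)k/c_1$ we have $(s^{-1}N^{1/s})^{d+2}\le k^{-2}N^{c_1/k}$. Hence, for a large constant $C'$,
\begin{equation}\label{phi}
N\Phi_N(C'K^{2/d})\le C(1+m/k^2).
\end{equation}
If $m<\max(m_0,k^2)$, the right side is bounded, and the bound $c\min(n^{-1},N^{-1})$ suffices. So assume $m\ge\max(m_0,k^2)$. Then $k\le C\log N$, and thus $K\le C(\log N)^{d/2}$. Take $\beta$ and $E$ from Lemma \ref{key}, and put
\[
t=c\min\{n^{-1/2},(m/N)^{1/2}\}.
\]

We describe a law of $(X,Y)$ by the pair of $\lambda$-densities of its parts with $Y=0$ and $Y=1$. Let $P'$ be the model with parameter $\theta'$ and uniform covariates. Its pair is $(f_0,f_1)=(1-\mu_{\theta'},\mu_{\theta'})$, and
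\[
f_1=e^{\alpha^\circ+\beta^Tx}f_0+t\gamma,\qquad \|\gamma\|_\infty\le C .
\]
Consider the linear functional
\[
(be^{\beta^Tx}-a,\ b)\mapsto\int_{E^c}b\gamma\,d\lambda,\qquad a,b\in V,
\]
on a subspace of $L^1\oplus L^1$. By (\ref{L1}) and the Hahn--Banach theorem, there are functions $\sigma$ and $\vartheta$, with $\|\sigma\|_\infty\le C\Lambda$ and $\|\vartheta\|_\infty\le C/m$, such that
\[
\int_{E^c}b\gamma\,d\lambda=\int\sigma\,(be^{\beta^Tx}-a)\,d\lambda+\int\vartheta b\,d\lambda
\qquad\mbox{for all }a,b\in V.
\]
Put $\chi=\gamma I_E+\vartheta$. Then $\chi$ is bounded, $\|\chi\|_2^2\le C/m$, and
\begin{equation}\label{orth}
\sigma\perp V,\qquad \sigma e^{\beta^Tx}-(\gamma-\chi)\perp V .
\end{equation}

Let $\widetilde f_0=f_0+te^{-\alpha^\circ}\sigma$, and define two more laws by
\[
P^*\propto(f_0,\ f_1-t\chi),\qquad
P\propto\big(\widetilde f_0,\ e^{\alpha^\circ+\beta^Tx}\widetilde f_0\big).
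\]
By (\ref{orth}), corresponding entries of the two pairs have the same integrals against $V$. Since $1\in V$, the normalizing constants agree. Thus $P$ and $P^*$, with an independent uniform $U$, give the same mean to every member of $\cW$.

The densities of $P$, $P^*$ and $P'$ differ uniformly by at most $\eta=Ct\Lambda$. As $m\le\Lambda\le N^{1/40}$, we have $\eta\le CN^{-37/80}$. For large $N$, all three laws are therefore at least $\kappa P_0$. Moreover, $P$ satisfies C2 and follows (\ref{model}) with parameter $\theta$.

The squared Hellinger distance between $P'$ and $P^*$ is at most $Ct^2\|\chi\|_2^2\le Ct^2/m$. If the constant in $t$ is small, samples of size $N$ from these laws are within $1/4$ in total variation. By Lemma \ref{lattice}, the laws of the table under $P^*$ and $P$ are within
\[
C\eta K^2N^{2/5}\log N\le CN^{-1/16}(\log N)^{d+1}\le1/4 .
\]
Hence the risk is at least $ct^2$, and (\ref{phi}) gives the lower bound.

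Finally, $\Phi_N(s)=O(1/N)$ if and only if $N^{1/s}=O(s)$. This holds for $s\ge2\ell_N$, and it implies $s\ge\ell_N/2$ for large $N$. The last assertion of the theorem follows.

{\it Complements.} For (a), take $h=h_0$ and $k=\lceil\ell_N\rceil$. As subgroups use the cubes $F_g$ and, for each $\nu\in\cN_S\cup\cN_T$, the subsets of $F_g$ on which a given one of the first $\lceil\log_2N\rceil$ binary digits of $(1+u^\nu)/2$ equals one. As weights use the Taylor polynomials with the monomials so rounded. They are linear combinations of subgroup indicators, and Lemma \ref{upper} applies with $\delta=O(N^{-1/2})$.

For (b), let $\cW$ be the span of the $K$ functions and repeat the construction. Couple draws from $P$ and $P^*$ so that each pair differs with probability at most $C\eta$. The two vectors of averages have equal means, so their mean squared distance is at most $CK\eta/N=o(N^{-4/3})$. With probability tending to one, the averages under $P^*$ are then an admissible report under $P$. This replaces the use of Lemma \ref{lattice}.

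For (c), draw the internal sample from $P$ or $P'$ as well. The squared Hellinger distance between the two internal samples is at most $Cn\eta^2$, which tends to zero when $n\le N^{4/5}$. \qed

\noindent{\em Proof of Theorem \ref{thm3}}. For an external subject put
\[
\Delta(\theta)=A(X^\circ,\theta)r(\theta)-A(X,\theta)\{Y-\boldsymbol\mu(X,\theta)\}.
\]
By the bounds after (\ref{weights}) and uniform continuity, $\Delta$ and its derivative in $\theta$ tend to zero uniformly as $h\to0$. By (\ref{model}) and (\ref{bridge}),
\[
|\E\Delta(\theta_0)|\le C(Ch/k)^k\le N^{-1+o(1)} .
\]
Hence $\sum_{i\le N}\Delta_i(\theta_0)=o_p(N^{1/2})$.

Divide both estimating functions by $n+N$. At $\theta_0$ they are $O_p\{(n+N)^{-1/2}\}$ and differ by $o_p\{(n+N)^{-1/2}\}$. Their derivatives differ by $o(1)$ uniformly on $\Theta$. Put $B=(nB_1+NB_2)/(n+N)$, whose eigenvalues are bounded away from zero. By the uniform law of large numbers, both derivatives are uniformly within $o_p(1)$ of a deterministic equicontinuous function that equals $-B$ at $\theta_0$.

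Let $\Psi$ be either normalized estimating function. With probability tending to one, $\theta\mapsto\theta+B^{-1}\Psi(\theta)$ is then a contraction of a fixed small ball about $\theta_0$ into itself. Its unique fixed point is
\[
\theta_0+B^{-1}\Psi(\theta_0)+o_p\{(n+N)^{-1/2}\}.
\]
This proves the equivalence. If the working covariance is correct, the unnormalized GEE has covariance $nB_1+NB_2$ at $\theta_0$. Its terms are independent and bounded, so the central limit theorem gives the last assertion. \qed

\vspace{10mm}
\noindent{\Large \bf References}

\begin{description}
\item Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. {\it Mathematics of the USSR-Izvestiya}, {\bf 7}, 345--356.

\item Chatterjee, N., Chen, Y. H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. {\it Journal of the American Statistical Association}, {\bf 111}, 107--117.

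\item Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. {\it Journal of the American Statistical Association}, {\bf 113}, 182--201.

\item Gilotte, A., Ben Yahmed, A. and Rohde, D. (2022). Learning from aggregated data with a maximum entropy model. arXiv:2210.02450.

\item He, J., Duan, X., Zhang, S. and Li, H. (2018). Estimation of marginal model with subgroup auxiliary information. arXiv:1806.03087.

\item Hosseini, K., Lovett, S. and Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. {\it Proceedings of the 34th Computational Complexity Conference}.

\item Huang, M. Y., Qin, J. and Huang, C. Y. (2026). Integration of individual participant and aggregate data under dataset shift: summary statistic comparison and scalable computation. arXiv:2603.01378.

\item Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. {\it Advances in Neural Information Processing Systems}, {\bf 30}.

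\item Imbens, G. W. and Lancaster, T. (1994). Combining micro and macro data in microeconometric models. {\it Review of Economic Studies}, {\bf 61}, 655--680.

\item Kundu, P., Tang, R. and Chatterjee, N. (2019). Generalized meta-analysis for multiple regression models across studies with disparate covariate information. {\it Biometrika}, {\bf 106}, 567--585.

\item Liang, K. Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. {\it Biometrika}, {\bf 73}, 13--22.

\item Lutwak, E. and Zhang, G. (1997). Blaschke--Santal\'o inequalities. {\it Journal of Differential Geometry}, {\bf 47}, 1--16.

\item Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. {\it Econometrica}, {\bf 70}, 519--546.

\item Meng, X. L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. {\it Statistica Sinica}, {\bf 6}, 831--860.

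\item Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. {\it Biometrika}, {\bf 87}, 823--836.

\item Whitaker, T., Beranger, B. and Sisson, S. A. (2019). Logistic regression models for aggregated data. arXiv:1912.03805.

\item Zeilberger, D. (1990). A holonomic systems approach to special functions identities. {\it Journal of Computational and Applied Mathematics}, {\bf 32}, 321--368.
\end{description}

\end{document}
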